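\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Limits of local displacement-only smoothers\\ for linear elasticity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact Braess--Sarazin relaxation for the marker and cell discretization of planar elasticity can be run on the displacement alone, at the price of a global Schur complement solve. We ask whether a local update can replace this solve. On the clamped square, $\gamma$ Braess--Sarazin sweeps reduce the curl of the residual at the rate $\gamma^{-1}$, uniformly in the meshsize and the Lam\'e constants. We prove that a stationary displacement-only smoother of bounded range, which is bounded in the energy norm and has the classical smoothing property, cannot have a uniform algebraic rate better than $\gamma^{-1/2}$. This rate is attained, and neither symmetry nor translation invariance is assumed. The lower bound fails on the infinite grid. There we construct a nonsymmetric nearest-neighbour smoother with rate $\gamma^{-1}$, two-grid factor $O(1/\gamma)$ and smoothing factor $13/19$, whereas symmetric nearest-neighbour smoothers cannot beat $15/17$ in the incompressible limit. We then show that no boundary closure of bounded range keeps the new smoother bounded in the energy norm as the material becomes incompressible.
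\end{abstract}

\section{Introduction}

We study multigrid relaxation for the planar elasticity problem with clamped boundary
\begin{align}
-\epsilon\Delta\boldsymbol u-(\lambda+\epsilon)\nabla(\nabla\cdot\boldsymbol u)&=\boldsymbol f\quad\text{in }\Omega=(0,1)^2,\label{eq:pde}\\
\boldsymbol u&=0\quad\text{on }\partial\Omega,\label{eq:bc}
\end{align}
where $\epsilon>0$ and $\lambda\ge0$ are the Lam\'e constants. The difficulty of the problem is governed by
\[
\kappa=(\lambda+\epsilon)/\epsilon\ge1,
\]
which tends to infinity in the incompressible limit. We use the locking-free marker and cell (MAC) scheme \cite{RS}.

One family of robust smoothers introduces a pressure. Braess and Sarazin \cite{BS} proposed such a smoother for the Stokes equations and proved that it has smoothing rate $O(1/\gamma)$, where $\gamma$ is the number of sweeps. He and Li \cite{HL} applied Braess--Sarazin relaxation (BSR) to \eqref{eq:pde}--\eqref{eq:bc}. By local Fourier analysis (LFA) they obtained the smoothing factors $3/5$, $1/3$ and $7/25$, independent of $\kappa$, for Jacobi, mass and Vanka stencils. He, Liu and Wang \cite{HLW} later optimized the underlying nine-point stencil for the Laplacian. Exact BSR requires a global Schur complement solve, and the inexact versions in \cite{HL} carry the pressure as an independent unknown. For distributive relaxation of grad--div problems on staggered grids, see Gaspar et al.\ \cite{GGLO}.

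A second family updates only the displacement, using local corrections that capture the divergence-free fields. It was developed by Hiptmair \cite{Hip} and Arnold et al.\ \cite{AFW} for $H(\mathrm{div})$, by Sch\"oberl \cite{Sch} for elasticity, and further in \cite{LWXZ,LWC,FMSW}. These methods act on a stream function, and their analysis involves the fourth-order constant $h^{-4}$; see \cite[Proposition 2.2]{FMSW}. Lee and Park \cite{LP} recently proved lower bounds for a vertex patch smoother on certain stress elements. We know of no lower bound that covers arbitrary local updates, in particular nonsymmetric ones.

It is natural to try to improve the smoothers of \cite{HL} by removing both the pressure and the global solve. We determine what this costs. Our main result, Theorem~\ref{thm:main}, is an inequality satisfied on the clamped square by every displacement-only smoother of bounded range and bounded energy norm. For stationary smoothers with the classical smoothing property, it limits the uniform decay exponent of the curl of the residual to $1/2$, against $1$ for exact BSR. The exponent $1/2$ is attained. For symmetric smoothers, a square-root gap remains after polynomial acceleration.

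The boundary is essential. On the infinite grid, a skew-symmetric coupling of size $\kappa^{-1/2}$ gives a nearest-neighbour smoother with the rate of BSR. We show that a clamped wall forces any such coupling to be $O(1/\kappa)$. This yields the sharp order $\min\{\gamma^{-1/2},\kappa/\gamma\}$ for the two-grid LFA factor of stable smoothing stencils that admit a bounded closure. The idea that a skew term can speed up dissipation is known for diffusions \cite{HHS}, and the obstruction at the wall is reminiscent of Hall edge currents \cite{Hal}. Our proofs use neither theory.

Section~\ref{sec:disc} describes the discretization and the smoothers. Section~\ref{sec:smooth} proves the bounds on the clamped square. Section~\ref{sec:lfa} contains the Fourier analysis, the obstruction at the wall and the two-grid results. Section~\ref{sec:concl} concludes.

\section{Discretization and relaxation}\label{sec:disc}

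We rescale lengths so that the domain is $[0,N]^2$ and the cells have side one. An edge field $w=(u,v)$ has its component $u$ on the interior vertical edges and its component $v$ on the interior horizontal edges. Normal components on the boundary are zero. Edges and cells are identified with their midpoints, and distances are taken in the maximum norm. The divergence at cells and the curl at interior vertices are
\begin{align*}
(Bw)_{i+\frac12,j+\frac12}&=u_{i+1,j+\frac12}-u_{i,j+\frac12}+v_{i+\frac12,j+1}-v_{i+\frac12,j},\\
(Gw)_{i,j}&=v_{i+\frac12,j}-v_{i-\frac12,j}-u_{i,j+\frac12}+u_{i,j-\frac12}.
\end{align*}
They satisfy $GB^T=0$ and $\|B\|^2,\|G\|^2\le8$. Here $\|\cdot\|$ and $\ip\cdot\cdot$ are Euclidean.

Let $A$ be the five-point vector Laplacian, with odd ghost values for the tangential component. Then $0<A\le8I$, and $\ip{Aw}{w}$ dominates the sum of the squared differences of neighbouring unknowns of the same component. Summation by parts gives
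\[
A=B^TB+G^TG+2\Gamma,
\]
where $\Gamma$ is the diagonal projection onto the tangential unknowns next to the boundary. After scaling, the MAC scheme is
\begin{equation}\label{eq:L}
Lw=f_h,\qquad L=A+\kappa B^TB.
\end{equation}
We write $\|w\|_L^2=\ip{Lw}{w}$, and use the same symbol for the induced operator norm.

A \emph{displacement-only smoother} is a real matrix $M$, applied as $w\leftarrow w+M(f_h-Lw)$. Its error operator is
\[
S=I-ML.
\]
We say that $M$ has \emph{range} $r$, for an integer $r\ge1$, if $M_{ee'}=0$ whenever the edges $e,e'$ are more than $r$ apart. The entries may depend on position, on $N$ and on $\kappa$ in any way. Additive Schwarz smoothers with bounded patches have bounded range, and so do multiplicative ones with a bounded number of colours. Lexicographic sweeps do not.

\subsection{Braess--Sarazin relaxation}

Up to scaling, the mixed system of \cite{HL} and its BSR preconditioner are
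\[
\begin{pmatrix}A&B^T\\B&-\kappa^{-1}I\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}D&B^T\\B&-\kappa^{-1}I\end{pmatrix}.
\]
If the initial pressure satisfies $p=\kappa Bw$, then exact BSR with damping $\omega$ preserves this relation. It is then the displacement-only smoother
\begin{equation}\label{eq:bsr}
M=\omega(D+\kappa B^TB)^{-1},
\end{equation}
which is applied by solving with the Schur complement $\kappa^{-1}I+BD^{-1}B^T$.

Split $A=A_1+A_2$ into its commuting one-dimensional parts, and let $Q=(I-A_1/6)(I-A_2/6)$. The three schemes of \cite{HL}, which we close at the boundary by odd reflection, are as follows.

\medskip
\noindent{\bf Jacobi-BSR:} $D^{-1}=I/4$ and $\omega=4/5$.

\noindent{\bf Mass-BSR:} $D^{-1}=Q$ and $\omega=3/4$.

\noindent{\bf Vanka-BSR:} $D^{-1}=3Q/8+I/8$ and $\omega=24/25$.
\medskip

In each case $D$ commutes with $A$, and $0<D\le9I$. Since $(a_1+a_2)(6-a_1)(6-a_2)\le64$ on $[0,4]^2$, the eigenvalues of $D^{-1}A$ are at most $2$, $16/9$ and $5/3$, respectively. Hence the spectrum of $ML$ lies in $(0,8/5]$.

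\subsection{Local relaxation}

We use two smoothers of range one.

\medskip
\noindent{\bf Hybrid smoother:} This is an additive smoother of Hiptmair's type \cite{Hip},
\begin{equation}\label{eq:hybrid}
M=\frac{G^TG}{128}+\frac{I}{16(\kappa+1)}.
\end{equation}
Since $GLG^T=GAG^T\le64I$ and $L\le8(\kappa+1)I$, the spectrum of $ML$ lies in $(0,1]$.

\medskip
\noindent{\bf Skew smoother:} On the infinite grid, let $J(u,v)=(-\bar v,\bar u)$, where a bar denotes the average over the four nearest edges of the other orientation. Thus $J^T=-J$. With $\tau=\kappa/(\kappa+2)$, define
\begin{equation}\label{eq:skew}
M=\frac1{38}\left[\frac{16}{\kappa+2}\,I+\tau\left(G^TG-\frac{B^TB}{\kappa+1}+\frac{8J}{\sqrt{\kappa+1}}\right)\right].
\end{equation}

\section{Smoothing analysis}\label{sec:smooth}

Throughout this section the grid is the clamped square. We measure smoothing by two quantities.

\begin{definition}
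For $\gamma\ge0$, let
\[
\sigma(\gamma)=\sup_{w\ne0}\frac{\|LS^\gamma w\|}{\sqrt\kappa\,\|w\|_L},\qquad
\eta(\gamma)=\sup_{w\ne0}\frac{\|GLS^\gamma w\|}{\|w\|_L}.
\]
\end{definition}

Since $\|L\|$ is of order $\kappa$, the bound $\sigma(\gamma)\le C(\gamma+1)^{-1/2}$ is the \emph{classical smoothing property} in the energy norm \cite{Hac}. For large $\kappa$ it says little about divergence-free errors. These are measured by $\eta$, which ignores the gradient part of the residual. We first record upper bounds, obtained by the standard spectral argument.

\begin{lemma}\label{lem:upper}
There is an absolute constant $C$ such that the three BSR schemes satisfy
\[
\sigma(\gamma)\le C(\gamma+1)^{-1/2},\qquad \eta(\gamma)\le C(\gamma+1)^{-1},
\]
and the hybrid smoother satisfies $\sigma(\gamma),\eta(\gamma)\le C(\gamma+1)^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\|w\|_L=1$ and $f=LS^\gamma w$. The operator $ML$ is $L$-self-adjoint with spectrum in $(0,8/5]$. On this interval $z|1-z|^\gamma\le C/(\gamma+1)$, so
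\[
\ip{Mf}{f}\le \frac{C}{\gamma+1},\qquad \|Mf\|_L\le \frac{C}{\gamma+1}.
\]
All four smoothers satisfy $M\ge I/(32\kappa)$, which bounds $\sigma$. For the hybrid smoother, $\|Gf\|^2\le128\ip{Mf}{f}$. For BSR, $GB^T=0$ gives $\omega Gf=GDMf$. Since $G^TG\le A$ and $D$ commutes with $A$, we have $\|GDMf\|\le9\|Mf\|_L$.
\end{proof}

We turn to the lower bound. Let $M$ have range $r$, and assume that
\begin{equation}\label{eq:K}
\|S\|_L\le K.
\end{equation}
In the rest of this section, $\lesssim$ hides constants that depend only on $r$ and $K$. Let $\|f\|_-^2=\ip{L^{-1}f}{f}$. From \eqref{eq:K} and $L\ge\kappa B^TB$,
\begin{equation}\label{eq:dual}
|\ip{Mf}{g}|\le(K+1)\|f\|_-\|g\|_-,\qquad \|B^Tp\|_-\le\kappa^{-1/2}\|p\|.
\end{equation}
We denote coordinate vectors by $\delta_e$, $\delta_z$ and $\delta_x$, for edges, cells and vertices.

\begin{lemma}\label{lem:entries}
If $N>8r$, all entries of $M$, $\sqrt\kappa MB^T$, $\sqrt\kappa BM$ and $\kappa BMB^T$ are $\lesssim1$ in modulus.
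\end{lemma}

\begin{proof}
For $BMB^T$ this follows directly from \eqref{eq:dual}. Each edge $e$ has a horizontal and a vertical translate by $4r$ among the interior edges. For either translate $\hat e$, summing $4r$ differences gives $|w_e-w_{\hat e}|\le2\sqrt r\,\|w\|_L$. That is, $\|\delta_e-\delta_{\hat e}\|_-\le2\sqrt r$.

If $\ip{MB^T\delta_z}{\delta_e}\ne0$, then $\hat e$ is out of range of the edges of $z$. We may therefore replace $\delta_e$ by $\delta_e-\delta_{\hat e}$ and apply \eqref{eq:dual}. The same argument treats $BM$. For a nonzero entry $\ip{M\delta_e}{\delta_{e'}}$, translate $e$ horizontally and $e'$ vertically. The three additional pairs are at distance at least $3r$, so the entry equals $\ip{M(\delta_e-\delta_{\hat e})}{\delta_{e'}-\delta_{\hat e'}}$. Apply \eqref{eq:dual} again.
\end{proof}

The next lemma is a discrete Poincar\'e lemma. An edge is \emph{inside} a rectangle of cells if both adjacent cells belong to the rectangle.

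\begin{lemma}\label{lem:potential}
Let $R$ be a rectangle of cells, let $z_0\in R$, and let $f$ be an edge field. There are a cell function $p$ and an edge field $n$, vanishing outside $R$, such that $f=B^Tp+n$ on the edges inside $R$, and the following hold.
\begin{itemize}
\item $|p_z|$ is at most the sum of $|f|$ over the edges crossed by the path that runs from $z_0$ vertically to the row of $z$, and then horizontally to $z$.
\item $n$ vanishes on vertical edges. On a horizontal edge $e$, $|n_e|$ is at most the sum of $|Gf|$ over the interior vertices of $R$ at the height of $e$.
\end{itemize}
\end{lemma}

\begin{proof}
The paths form a spanning tree of the cells of $R$. Define $p$ by $p_{z_0}=0$ and by $B^Tp=f$ on the edges that the tree crosses. Put $n=f-B^Tp$ inside $R$. Then $n$ vanishes on vertical edges and in the column of $z_0$. At an interior vertex of $R$, $Gf=Gn$ is the difference of the values of $n$ on the two adjacent horizontal edges. Sum these differences along a row.
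\end{proof}

We now construct a divergence-free error on which $M$ has little effect. The proof joins each vertex to the wall by a ray, and this is where the boundary enters.

\begin{lemma}\label{lem:test}
There is $\ell_0=\ell_0(r)$ with the following property. For each integer $\ell\ge\ell_0$ with $4\ell\le N$, there is a vertex function $\psi$ such that $w_0=G^T\psi$ and $g=Lw_0$ satisfy
\[
1\le\|w_0\|_L\le2,\qquad \|\psi\|\lesssim\ell^2,\qquad \|g\|\lesssim1,\qquad \|Gg\|\lesssim\ell^{-2},
\]
and, for every edge field $f$,
\begin{equation}\label{eq:key}
|\ip{Mf}{g}|\lesssim\big(\ell^{-2}+\kappa^{-1/2}\big)\big(\|Gf\|+\kappa^{-1/2}\|f\|\big).
\end{equation}
\end{lemma}

\begin{proof}
We take $\ell_0>2r$, so that Lemma~\ref{lem:entries} applies. Let $\varphi$ equal $|Gf|$ on vertices and $\kappa^{-1/2}|f|$ on edges. Then $\|\varphi\|\le\|Gf\|+\kappa^{-1/2}\|f\|$. For a rectangle $R$, let $\varphi(R)$ be the sum of $\varphi$ over the closed rectangle.

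\emph{Step 1: the divergence of the update.} For a cell $z$, let $R$ consist of the cells within distance $r+1$ of $z$. The value $(BMf)_z$ depends only on edges inside $R$. Lemmas~\ref{lem:potential} and~\ref{lem:entries} give
\[
|(BMf)_z|=|(BMB^Tp)_z+(BMn)_z|\lesssim\kappa^{-1/2}\varphi(R).
\]
These rectangles have bounded size and bounded overlap. Hence
\begin{equation}\label{eq:div}
\|BMf\|\lesssim\kappa^{-1/2}\|\varphi\|.
\end{equation}

\emph{Step 2: the flux across a ray.} For a vertex $x=(i,j)\in[\ell,2\ell]^2$, let $a_x$ be the indicator of the vertical edges $(i,k+\frac12)$, $0\le k<j$. These edges join $x$ to the bottom wall, and
\[
Ga_x=\delta_x.
\]
On all edges below height $j$ we have $a_x=B^T\mathbf 1_i$, where $\mathbf 1_i$ is the indicator of the cells to the left of the line $x_1=i$.

With $s=r+1$, define a strip and its head by
\[
R_x=[i-s,i+s]\times[0,j+s],\qquad H_x=[i-s,i+s]\times[j-s,j+s].
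\]
Every edge within range of the ray is inside $R_x$. Apply Lemma~\ref{lem:potential} on $R_x$, with $z_0$ a cell that has $x$ as a corner. Then
\[
\ip{Mf}{a_x}=\sum_z p_z\ip{MB^T\delta_z}{a_x}+\sum_e n_e\ip{M\delta_e}{a_x}.
\]
For $z$ and $e$ in $H_x$, Lemma~\ref{lem:entries} bounds the two inner products by multiples of $\kappa^{-1/2}$ and $1$. The paths and rows that define $p_z$ and $n_e$ stay in $H_x$. These terms therefore contribute $\lesssim\varphi(H_x)$.

For $z$ and $e$ below $H_x$, the fields $MB^T\delta_z$ and $M\delta_e$ are supported below height $j$. The inner products then equal $\ip{BMB^T\delta_z}{\mathbf 1_i}$ and $\ip{BM\delta_e}{\mathbf 1_i}$, and they are bounded by multiples of $\kappa^{-1}$ and $\kappa^{-1/2}$. The strip has $\lesssim\ell$ cells, so
\[
\sum_z|p_z|\lesssim\ell\sqrt\kappa\,\varphi(R_x),\qquad \sum_e|n_e|\lesssim\varphi(R_x).
\]
Altogether,
\[
|\ip{Mf}{a_x}|\lesssim\varphi(H_x)+\ell\kappa^{-1/2}\varphi(R_x).
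\]
Each head contains $\lesssim1$ points, and each point lies in $\lesssim1$ heads. For the strips, both counts are $\lesssim\ell$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:ray}
\Big(\sum_{x\in[\ell,2\ell]^2}\ip{Mf}{a_x}^2\Big)^{1/2}\lesssim\big(1+\ell^2\kappa^{-1/2}\big)\|\varphi\|.
\end{equation}

\emph{Step 3: the test field.} Fix $\Psi\in C_c^\infty((1,2)^2)$ with $\int|\Delta\Psi|^2=2$, and put $\psi(x)=\ell\,\Psi(x/\ell)$. For large $\ell$, the functions $\psi$, $w_0$, $g$ and $\xi=Gg$ are supported in $[\ell,2\ell]^2$. Since $Bw_0=0$ and $\Gamma w_0=0$, we have $g=G^TGG^T\psi$. Also $\|w_0\|_L^2=\|GG^T\psi\|^2\to2$ as $\ell\to\infty$, because $GG^T$ is the five-point Laplacian. Differences of $\psi$ of order $k$ are $O(\ell^{1-k})$. Thus $|g|\lesssim\ell^{-2}$ and $|\xi|\lesssim\ell^{-3}$ pointwise, and the stated norm bounds follow.

The field $d=g-\sum_x\xi_xa_x$ satisfies $Gd=0$ and $|d|\lesssim\ell^{-2}$. It is supported in $[\ell,2\ell]\times[0,2\ell]$. By Lemma~\ref{lem:potential} on the whole square, $d=B^Tq$ for a cell function $q$. The cells outside $[\ell,2\ell]\times[0,2\ell]$ are connected through edges on which $d=0$, so we may take $q=0$ on them. Summing along rows gives $|q|\lesssim\ell^{-1}$, and hence $\|q\|\lesssim1$. Finally,
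\[
\ip{Mf}{g}=\sum_x\xi_x\ip{Mf}{a_x}+\ip{BMf}{q}.
\]
Now \eqref{eq:key} follows from \eqref{eq:div}, \eqref{eq:ray} and $\|\xi\|\lesssim\ell^{-2}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $M$ be a smoother of range $r$ on the clamped square, with $\|S\|_L\le K$. For $\gamma\ge1$, put
\[
\Lambda(\gamma)=1+\sum_{j=0}^{\gamma-1}\big(\eta(j)+\sigma(j)\big).
\]
There is $c>0$, depending only on $r$ and $K$, such that
\begin{equation}\label{eq:main}
\big(\eta(\gamma)+\kappa^{-1/2}+N^{-2}\big)\,\Lambda(\gamma)\ge c.
\end{equation}
\end{theorem}

\begin{proof}
Let $\ell_0\le\ell\le N/4$. Take $w_0$ from Lemma~\ref{lem:test}, and let $f_j=LS^jw_0$. Since $S^jw_0-S^{j+1}w_0=Mf_j$ and $\ip{S^\gamma w_0}{g}=\ip{Gf_\gamma}{\psi}$,
\[
\|w_0\|_L^2=\ip{Gf_\gamma}{\psi}+\sum_{j=0}^{\gamma-1}\ip{Mf_j}{g}.
\]
Lemma~\ref{lem:test} gives a constant $C_1=C_1(r,K)$ with
\[
1\le C_1\big[\ell^2\eta(\gamma)+(\ell^{-2}+\kappa^{-1/2})\Lambda(\gamma)\big].
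\]
Choose the least integer $\ell\ge\ell_0$ with $\ell^2\ge2C_1\Lambda(\gamma)$. As $\Lambda(\gamma)\ge1$, we have $\ell^2\lesssim\Lambda(\gamma)$. If $\ell>N/4$, then $N^{-2}\Lambda(\gamma)\gtrsim1$. Otherwise the last display applies and gives $(\eta(\gamma)+\kappa^{-1/2})\Lambda(\gamma)\gtrsim1$.
\end{proof}

Inequality \eqref{eq:main} translates into a limit on smoothing rates.

\begin{theorem}\label{thm:rates}
Consider smoothers of range $r$ on the clamped square, with $\|S\|_L\le K$.
\begin{itemize}
\item[(i)] Suppose that for every $N$ and $\kappa$ there is such a smoother with
\[
\sigma(j)\le C_0(j+1)^{-\alpha},\qquad\eta(j)\le C_0(j+1)^{-\beta}\qquad(j\ge0),
\]
where $\alpha,\beta>0$ and $r,K,C_0$ are fixed. Then $\beta+\min\{\alpha,\beta\}\le1$. In particular $\beta<1$, and $\alpha\ge1/2$ forces $\beta\le1/2$.
\item[(ii)] There is $c=c(r,K,C_0)>0$ with the following property. If $1\le\gamma\le c\min\{\kappa,N^4\}$ and $\sigma(j),\eta(j)\le C_0(j+1)^{-1/2}$ for $j<\gamma$, then $\eta(\gamma)\ge c\gamma^{-1/2}$.
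\end{itemize}
\end{theorem}

\begin{proof}
In (i), $\Lambda(\gamma)\le C\gamma^{1-m}\log(\gamma+1)$ with $m=\min\{\alpha,\beta,1\}$. Let $N,\kappa\to\infty$ in \eqref{eq:main}, and then let $\gamma\to\infty$. This gives $\beta+m\le1$, and so $m=\min\{\alpha,\beta\}$. In (ii), $\Lambda(\gamma)\le C\gamma^{1/2}$, and for small $c$ the terms $\kappa^{-1/2}$ and $N^{-2}$ in \eqref{eq:main} can be absorbed.
\end{proof}

By Lemma~\ref{lem:upper}, the hybrid smoother has $\alpha=\beta=1/2$, so the bound is sharp. Exact BSR has $\alpha=1/2$ and $\beta=1$.

Polynomial acceleration improves both rates. Consider
\[
\Pi_\gamma(z)=\frac{1-T_{\gamma+1}(1-2z)}{2(\gamma+1)^2z},
\]
where $T_{\gamma+1}$ is the Chebyshev polynomial. It has degree $\gamma$ and $\Pi_\gamma(0)=1$. On $[0,1]$ it satisfies $0\le\Pi_\gamma\le1$ and $z\Pi_\gamma(z)\le(\gamma+1)^{-2}$. Replace $S^\gamma$ by $\Pi_\gamma(\frac58ML)$ in the proof of Lemma~\ref{lem:upper}. The bound on $\eta$ becomes $O(\gamma^{-2})$ for BSR and $O(\gamma^{-1})$ for the hybrid smoother. For symmetric smoothers this gap is also unavoidable.

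\begin{theorem}\label{thm:accel}
Let $M$ be symmetric and of range $r$, with the spectrum of $ML$ in $[0,1]$. Let $\Pi$ be a real polynomial of degree at most $\gamma$, with $\Pi(0)=1$ and $|\Pi|\le1$ on $[0,1]$. There is $c=c(r)>0$ such that, if $1\le\gamma^2\le c\min\{\kappa,N^4\}$, then
\[
\sup_{w\ne0}\frac{\|GL\,\Pi(ML)w\|}{\|w\|_L}\ge\frac c\gamma.
\]
\end{theorem}

\begin{proof}
Markov's inequality gives $1-\Pi(z)\le2\gamma^2z$ on $[0,1]$. By \eqref{eq:key} with $f=g$,
\[
\ip{w_0-\Pi(ML)w_0}{g}\le2\gamma^2\ip{Mg}{g}\lesssim\gamma^2(\ell^{-2}+\kappa^{-1/2})^2.
\]
Take $\ell=\lceil C\sqrt\gamma\,\rceil$ with $C$ large, and then take $c$ small. Then $\ell_0\le\ell\le N/4$, and the left side is at most $1/2$. Hence $\ip{GL\,\Pi(ML)w_0}{\psi}\ge1/2$, while $\|\psi\|\lesssim\gamma$.
\end{proof}

\section{LFA prediction and the boundary}\label{sec:lfa}

We now work on the infinite grid, as is usual in LFA \cite{TOS}. A \emph{stencil} is a real translation-invariant smoother, whose coefficients may depend on $\kappa$. Its symbol $\widetilde M(\theta)$ is the $2\times2$ matrix by which it acts on the modes $\exp(i\theta\cdot x)$, with $x$ the staggered position of the unknown. Put
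\[
b_k=2\sin\tfrac{\theta_k}2,\quad c_k=\cos\tfrac{\theta_k}2,\quad b=(b_1,b_2)^T,\quad t=(-b_2,b_1)^T,\quad\chi=|b|^2.
\]
The symbols of $B$ and $G$ are $ib^T$ and $it^T$. The symbol of $L$ is
\[
\widetilde L=\chi I+\kappa bb^T=F^TF,\qquad F=\begin{pmatrix}t^T\\\sqrt{\kappa+1}\,b^T\end{pmatrix}.
\]
In the variables $Fw$, the energy norm is Euclidean and the error operator is
\[
\widehat S=I-Z,\qquad Z=F\widetilde MF^T.
\]
Since $FF^T=\chi\diag(1,\kappa+1)$, the two smoothing measures on the infinite grid satisfy
\begin{equation}\label{eq:fourier}
\eta(\gamma)=\sup_\theta\chi\,|(\widehat S^\gamma)_{1\cdot}|,\qquad
\sup_\theta\sqrt\chi\,|(\widehat S^\gamma)_{2\cdot}|\le\sigma(\gamma)\le\sup_\theta\sqrt{2\chi}\,\|\widehat S^\gamma\|,
\end{equation}
where $X_{k\cdot}$ is row $k$ of $X$. The smoothing factor $\mu$ is the maximum of the spectral radius $\rho(\widehat S)$ over the high frequencies $T^{\rm H}=\{\theta\in[-\pi,\pi]^2:\max_k|\theta_k|\ge\pi/2\}$.

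\subsection{Smoothing factors}

Our first result shows that Theorem~\ref{thm:main} fails without a boundary.

\begin{theorem}\label{thm:skew}
On the infinite grid, for every $\kappa\ge1$, the skew smoother \eqref{eq:skew} satisfies
\[
\|\widehat S\|\le1,\qquad\mu=\frac{13}{19},\qquad\|\widehat S^\gamma\|\le C(1+\gamma\chi)\exp(-\gamma\chi/38),
\]
with an absolute constant $C$. Consequently, $\sigma(\gamma)=O(\gamma^{-1/2})$ and $\eta(\gamma)=O(\gamma^{-1})$, uniformly in $\kappa$.
\end{theorem}

\begin{proof}
The symbol of $J$ maps $b$ to $c_1c_2t$ and $t$ to $-c_1c_2b$. Using $2/(\kappa+2)=1-\tau$, we find
\[
Z=\frac\chi{38}\begin{pmatrix}8-\tau(8-\chi)&8\tau c_1c_2\\-8\tau c_1c_2&8+\tau(8-\chi)\end{pmatrix}.
\]
Because $8-\chi=4(c_1^2+c_2^2)$, we have $(8-\chi)^2-64c_1^2c_2^2=(b_1^2-b_2^2)^2$. The eigenvalues of $Z$ are therefore
\[
z_\pm=\frac\chi{38}\big(8\pm\tau|b_1^2-b_2^2|\big).
\]
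Let $X=\max_kb_k^2$ and $Y=\min_kb_k^2$, so that $0\le Y\le X\le4$. Then
\[
38z_+\le(X+Y)(8+X-Y)\le(4+X)^2\le64,
\]
with equality at $\theta=(\pi,\pi)$. On $T^{\rm H}$ we have $X\ge2$, and
\[
38z_-\ge(X+Y)(8-X+Y)\ge X(8-X)\ge12.
\]
Hence $\mu=26/38=13/19$.

At every frequency $z_-\ge4\chi/38$, so $\rho(\widehat S)\le1-\chi/38$. In a Schur triangular form of $\widehat S$, the off-diagonal entry has modulus at most $\|Z\|\le\chi$. This gives the bound on $\widehat S^\gamma$, and \eqref{eq:fourier} then bounds $\sigma$ and $\eta$.

Finally, write
\[
\widehat S=\begin{pmatrix}a&-q\\q&a\end{pmatrix}+\begin{pmatrix}p&0\\0&-p\end{pmatrix},\qquad
a=1-\frac{8\chi}{38},\quad p=\frac{\tau\chi(8-\chi)}{38},\quad q=\frac{8\tau\chi c_1c_2}{38}.
\]
Here $|q|\le p$ and $a^2+2p\le1-12\chi^2/38^2\le1$. Thus $a^2+q^2\le(1-p)^2$, and $\|\widehat S\|\le\sqrt{a^2+q^2}+p\le1$.
\end{proof}

The term $J$ transfers shear error into compression, which is damped faster at low frequencies. Symmetric stencils cannot match its effect.

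\begin{theorem}\label{thm:sym}
Let $M$ be a symmetric stencil of range $r$.
\begin{itemize}
\item[(i)] If $r=1$, then $\mu\ge15/17-C\kappa^{-1/2}$ with an absolute constant $C$. The value $15/17$ is attained in the limit $\kappa\to\infty$.
\item[(ii)] If $\|\widehat S\|\le1$ and $\eta(\gamma)\le C_0/\gamma$ for all $\gamma\ge1$, then $(r+1)^2\ge2(\kappa+1)/(\mathrm eC_0)$.
\end{itemize}
\end{theorem}

\begin{proof}
In both parts $Z$ is Hermitian.

(i) We may assume that $\mu\le1$. Then $\|Z\|\le2$ on $T^{\rm H}$, and so $|\widetilde Mb|\le C\kappa^{-1/2}$ there. Consider the linear map $M\mapsto\widetilde Mb|_{T^{\rm H}}$ on the finite-dimensional space of symmetric stencils of range one. By analyticity, an element of its kernel has $\widetilde M=m(\theta)tt^T$, and so $b_1^2\widetilde M_{11}=b_2^2\widetilde M_{22}$. Thus $\widetilde M_{11}$ has a double zero at $\theta_2=0$. Since it has degree at most one in $\theta_2$, the function $m=\widetilde M_{11}/b_2^2$ does not depend on $\theta_2$. Likewise it does not depend on $\theta_1$. The kernel is therefore spanned by $G^TG$.

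It follows that $\widetilde M=m\,tt^T+O(\kappa^{-1/2})$ for a real constant $m$, and $Z_{11}=m\chi^2+O(\kappa^{-1/2})$. Now use $\mu\ge|1-Z_{11}|$ at $\chi=2$ and at $\chi=8$, together with $\max\{|1-4m|,|1-64m|\}\ge15/17$. The stencil $G^TG/34+I/(5\kappa+5)$ has $Z\to\diag(\chi^2/34,\chi/5)$, and it attains the limit.

(ii) Let $m=\widetilde M_{11}(0)$. On the line $\theta_2=0$, the entry $Z_{22}=(\kappa+1)b_1^2\widetilde M_{11}$ is a trigonometric polynomial of degree at most $r+1$ with values in $[0,2]$. Bernstein's inequality for its second derivative at $0$ gives $2(\kappa+1)m\le(r+1)^2$.

On the line $\theta_1=0$, we have $Z_{11}=\chi(m+o(1))$ as $\theta_2\to0$. For even $\gamma$, Jensen's inequality gives $(\widehat S^\gamma)_{11}\ge(1-Z_{11})^\gamma$. Take $\chi=\mathrm eC_0/\gamma$ in \eqref{eq:fourier}, and let $\gamma\to\infty$. We obtain $\exp(1-\mathrm eC_0m)\le1$, that is, $m\ge1/(\mathrm eC_0)$.
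\end{proof}

The range $\sqrt\kappa$ in (ii) is also the order of the decay length of the inverse Schur complement of Jacobi-BSR, whose symbol is $(\kappa^{-1}+\chi/4)^{-1}$.

\subsection{Closure at the wall}

\begin{definition}
A \emph{closure} of range $r$ of a stencil is a matrix of range $r$ on a clamped square with $N\ge5(2r+1)$, whose rows at distance greater than $r$ from the boundary are those of the stencil. The other rows are arbitrary.
\end{definition}

\begin{theorem}\label{thm:wall}
If a stencil has a closure of range $r$ with $\|S\|_L\le K$, then
\[
|\widetilde M_{12}(0)|,\ |\widetilde M_{21}(0)|\le\frac{2\sqrt2\,(2r+1)^2(K+1)}{\kappa}.
\]
In particular, every closure of range $r$ of the skew smoother satisfies
\[
\|S\|_L\ge\frac{\sqrt\kappa}{57(2r+1)^2}-1.
\]
\end{theorem}

\begin{proof}
Put $s=2r+1$. Let $p$ and $q$ be the indicators of the cells in $[2s,4s]\times[0,2s]$ and in $[s,3s]\times[0,s]$. Each of $B^Tp$ and $B^Tq$ is supported on an arc with both ends on the bottom wall. The arcs cross exactly once, at $(2s,s)$. They come within distance $r$ of each other only near this point, where the rows of $M$ are those of the stencil.

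Near the crossing, $B^Tp=-1$ on a vertical line of $u$-edges and $B^Tq=1$ on a horizontal line of $v$-edges. Each offset between a $v$-edge and a $u$-edge within range occurs for exactly one pair of edges on these lines. Therefore
\[
\ip{MB^Tp}{B^Tq}=-\widetilde M_{21}(0),\qquad\ip{MB^Tq}{B^Tp}=-\widetilde M_{12}(0).
\]
Apply \eqref{eq:dual} with $\|p\|\|q\|=2\sqrt2s^2$. For the skew smoother, $\widetilde M_{21}(0)=4\tau/(19\sqrt{\kappa+1})$, with $\tau\ge1/3$ and $\kappa+1\le2\kappa$. This gives the second claim.
\end{proof}

The obstruction is topological. Two closed curves cross equally often in each direction, so the contributions of a skew coupling cancel. Two arcs that end on a wall can cross just once.

\subsection{Two-grid results}

We use standard coarsening, the rediscretized coarse operator, and the transfer operators of \cite{HL}. The interpolation $P$ is linear in the direction of each component and piecewise constant across it, and the restriction is $P^T/4$. Since $P$ commutes with the divergence, the mixed coarse-grid correction of \cite{HL} preserves $p=\kappa Bw$. On such iterates it is the correction for \eqref{eq:L}.

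A low frequency $\theta\in[-\pi/2,\pi/2]^2\setminus\{0\}$ is coupled to its harmonics $\theta+\pi k$, $k\in\{0,1\}^2$. In the variables $Fw$, let $\mathbf C(\theta)$ be the $8\times8$ symbol of the coarse-grid correction, and let $\mathbf S(\theta)=\diag_k\widehat S(\theta+\pi k)$. The two-grid LFA factor for $\gamma$ sweeps in total is
\[
\rho_h(\gamma)=\sup_\theta\rho\big(\mathbf C(\theta)\mathbf S(\theta)^\gamma\big).
\]

\begin{lemma}\label{lem:coarse}
We have $\|\mathbf C\|\le3$. The low-frequency block satisfies $\|\mathbf C_{00}\|\le\chi/2$, and $\mathbf C_{00}=(1-c_1^4)I$ when $\theta_1=\theta_2$.
\end{lemma}

\begin{proof}
In fine-grid units, the symbols of the interpolation and of the coarse operator are
\[
\widetilde P=c_1c_2\diag(c_1,c_2),\qquad\widetilde L_H=|b_H|^2I+\kappa b_Hb_H^T,\qquad b_H=(c_1b_1,c_2b_2)^T.
\]
At every frequency, $\widetilde Pb=c_1c_2b_H$ and $c_1^2c_2^2\chi\le|b_H|^2\le\chi$. Hence
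\begin{equation}\label{eq:galerkin}
c_1^4c_2^4\,\widetilde L_H\le\widetilde P\widetilde L\widetilde P\le\widetilde L_H,
\end{equation}
with equality on the left when $\theta_1=\theta_2$.

The staggering introduces the signs $\Xi_k=\diag((-1)^{k_2},(-1)^{k_1})$, which satisfy $\Xi_k\widetilde L_H(\theta+\pi k)\Xi_k=\widetilde L_H(\theta)$. We have $\mathbf C=I-WW^T$, where $W$ consists of the four $2\times2$ blocks
\[
W_k=(F\widetilde P)(\theta+\pi k)\,\Xi_k\,\widetilde L_H(\theta)^{-1/2}.
\]
By \eqref{eq:galerkin}, $\|W_k\|\le1$, so $\|\mathbf C\|\le3$. The singular values of $W_0$ lie in $[c_1^2c_2^2,1]$, and both equal $c_1^2$ when $\theta_1=\theta_2$. Finally, $1-c_1^4c_2^4\le\chi/2$.
\end{proof}

\begin{theorem}\label{thm:twogrid}
Let $\gamma\ge1$ and $\kappa\ge1$.
\begin{itemize}
\item[(i)] The three BSR schemes \eqref{eq:bsr} and the skew smoother satisfy $\rho_h(\gamma)\le C/\gamma$. The hybrid smoother satisfies $\rho_h(\gamma)\le C\min\{\gamma^{-1/2},\kappa/\gamma\}$. The constant $C$ is absolute.
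\item[(ii)] Let a stencil satisfy $\mu\le\mu_0<1$, and $\|\widehat S^j\|\le K$ and $\sigma(j)\le K(j+1)^{-1/2}$ for all $j\ge0$. Suppose that it has a closure of range $r$ with $\|S\|_L\le K$. Then
\[
\rho_h(\gamma)\ge c\min\{\gamma^{-1/2},\kappa/\gamma\}\qquad\text{for all }\gamma\ge\gamma_0,
\]
where $c>0$ and $\gamma_0$ depend only on $r$, $K$ and $\mu_0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For BSR, put $a=\chi/\widetilde D\ge\chi/9$. Then $Z=\omega\diag(a,(\kappa+1)a/(1+\kappa a))$. Its diagonal entries lie in $[\chi/12,8/5]$, so $\|\widehat S\|\le1-\chi/38$. For the hybrid smoother,
\[
Z=\diag\Big(\frac{\chi^2}{128}+\frac{\chi}{16(\kappa+1)},\frac\chi{16}\Big),
\]
so $\|\widehat S\|\le1-c(\chi^2+\chi/\kappa)$. For the skew smoother we use Theorem~\ref{thm:skew}.

Split $\gamma=\gamma_1+\gamma_2$ as evenly as possible. Then $\rho(\mathbf C\mathbf S^\gamma)\le\|\mathbf S^{\gamma_2}\mathbf C\mathbf S^{\gamma_1}\|$. By Lemma~\ref{lem:coarse}, the low-frequency block of this product has norm at most $\frac\chi2\|\widehat S^{\gamma_1}\|\|\widehat S^{\gamma_2}\|$. Every other block contains a high-frequency factor, where $\chi\ge2$, and is exponentially small in $\gamma$. Maximizing over $\chi$ proves (i).

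(ii) All constants below depend only on $r$, $K$ and $\mu_0$. Apply Lemma~\ref{lem:entries} to the central rows of the closure. It shows that
\[
\widetilde M,\qquad\sqrt\kappa\,\widetilde Mb,\qquad\sqrt\kappa\,b^T\widetilde M,\qquad\kappa\,b^T\widetilde Mb
\]
are trigonometric polynomials in $\theta/2$ of bounded degree with bounded coefficients. Expand $\widetilde M=M_0+M_1(\theta)+O(|\theta|^2)$, with $M_1$ linear in $\theta$, and recall that $b=\theta+O(|\theta|^3)$.

The quadratic term of $b^T\widetilde Mb$ shows that the diagonal of $M_0$ is $O(1/\kappa)$. Together with Theorem~\ref{thm:wall}, this gives $M_0=O(1/\kappa)$. The quadratic terms of $\widetilde Mb$ and $b^T\widetilde M$ show that $M_1(\theta)\theta$ and $\theta^TM_1(\theta)$ have coefficients $O(\kappa^{-1/2})$. These two expressions determine $M_1$. Indeed, if the first vanishes, then $M_1(\theta)=y\,(-\theta_2,\theta_1)$ for a constant column $y$, and the vanishing of the second gives $y=0$. Hence $M_1(\theta)=O(\kappa^{-1/2}|\theta|)$. Also $\widetilde Mb=M_0\theta+O(\kappa^{-1/2}|\theta|^2)$. For $\theta\in[-\pi,\pi]^2$ we conclude that
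\[
|Z_{11}|\lesssim\chi^2+\chi/\kappa,\qquad|Z_{12}|\lesssim\chi^{3/2}+\chi\kappa^{-1/2}.
\]

By \eqref{eq:fourier}, $|(\widehat S^j)_{21}|\le K\chi^{-1/2}(j+1)^{-1/2}$. Since $I-\widehat S^{2\gamma}=\sum_{j<2\gamma}Z\widehat S^j$,
\[
|1-(\widehat S^{2\gamma})_{11}|\lesssim\gamma(\chi^2+\chi/\kappa)+\sqrt\gamma\,\big(\chi+\sqrt{\chi/\kappa}\big).
\]
Choose $\theta_1=\theta_2$ with $\chi=c_*\min\{\gamma^{-1/2},\kappa/\gamma\}$, where $c_*$ is so small that the left side is at most $1/2$. For the $2\times2$ matrix $X=\widehat S^\gamma$ we have $\|X\|\le K$ and $\rho(X)\le1$. The Cayley--Hamilton theorem gives
\[
\tfrac12\le\|X^2\|\le(2K+1)\rho(X).
\]
By Lemma~\ref{lem:coarse} and $1-c_1^4\ge\chi/8$, the matrix $\mathbf C\diag(X,0,0,0)$ has an eigenvalue of modulus at least $\chi/(32K+16)$.

This matrix differs from $\mathbf C\mathbf S^\gamma$ by at most $3(\mu_0^\gamma+K\gamma\mu_0^{\gamma-1})$ in norm, by the Schur form of the high-frequency blocks. Both matrices have norm at most $3K$. Elsner's theorem \cite{Els} states that, for $n\times n$ matrices $U$ and $V$, each eigenvalue of $U$ lies within $(\|U\|+\|V\|)^{1-1/n}\|U-V\|^{1/n}$ of an eigenvalue of $V$. With $n=8$, the resulting change is exponentially small in $\gamma$. Since $\chi\ge c_*/\gamma$, the claim follows for $\gamma\ge\gamma_0$.
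\end{proof}

The hybrid smoother meets the hypotheses of (ii) uniformly in $\kappa$, so this bound is sharp in both $\gamma$ and $\kappa$. The skew smoother meets all of them except the bound on the closure. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\caption{Displacement-only smoothers. The last column states whether a version on the clamped square has energy norm bounded uniformly in $\kappa$. For the skew smoother it refers to closures of bounded range.}\label{tab:summary}
\centering
\begin{tabular}{lcccc}
\hline
smoother&range&$\eta(\gamma)$ in LFA&$\rho_h(\gamma)$&bounded\\\hline
exact BSR&global&$O(\gamma^{-1})$&$O(\gamma^{-1})$&yes\\
hybrid&1&$O(\gamma^{-1/2})$&$\Theta(\min\{\gamma^{-1/2},\kappa/\gamma\})$&yes\\
skew&1&$O(\gamma^{-1})$&$O(\gamma^{-1})$&no\\\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

On the clamped square, the global solve in exact Braess--Sarazin relaxation cannot be replaced by a local displacement update without loss. Among stationary smoothers of bounded range and bounded energy norm that have the classical smoothing property, the best uniform decay exponent for the curl of the residual is exactly $1/2$. Exact Braess--Sarazin relaxation has exponent $1$. On the infinite grid a skew coupling removes this loss, but a clamped wall excludes that coupling. Thus a smoother can be parameter-robust in LFA and still have no local boundary treatment that is uniformly bounded in the energy norm.

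All results here are analytical and concern two dimensions. The lower bounds do not cover lexicographic sweeps, or the inexact schemes of \cite{HL}, which keep the pressure as an independent unknown. We leave open whether the skew smoother, combined with a one-dimensional solve along the boundary, attains the rate $\gamma^{-1}$ on the clamped square.

\end{document}
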